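\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,enumitem,mdframed}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\defeq}{\triangleq}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
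\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The smoothed complexity of nonconvex optimization under small Gaussian tilts: nearly tight bounds at every order $p\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the worst-case complexity of smooth non-convex optimization survives a random linear perturbation. The objective on $\real^d$ has an $L$-Lipschitz Hessian and a quadratic minorant that bounds its initial gap by $\Delta$ and the radius of its initial sub-level set by $R$. It is perturbed by a linear term with independent $\cN(0,\sigma^2)$ coefficients. For small $\sigma$, for $\Delta$ at most a small multiple of $LR^3$, and in at least polylogarithmic dimension, we show that the number of queries needed to find an $\eps$-stationary point with constant probability is
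\[
\min\left\{\Delta L^{1/2}\eps^{-3/2},\;\; \Delta L^2R^3d^{3/2}\sigma^{-3}\right\},
\]
up to polylogarithmic factors and an additive $\log\log(\sigma/\eps)$. Thus the worst-case rate persists far below the noise level, down to $\eps\approx\sigma^2/(LR^2d)$, and further accuracy is almost free. The lower bound applies to all randomized algorithms. The upper bound is attained by a Hessian-free variant of Newton-MR, with no spectral gap or strict saddle assumption. Under analogous conditions, we obtain nearly matching query bounds for Lipschitz derivatives of every order $p\geq2$, with the exponents $3/2$ and $3$ replaced by $(p+1)/p$ and $(p+1)/(p-1)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the randomly perturbed problem
\begin{equation}
\label{eq:obj}
\min_{\bx\in\real^d} f_{\bxi}(\bx)\defeq f(\bx)-\ip{\bxi,\bx},\qquad \bxi\sim\cN(\zero,\sigma^2\eye),
\end{equation}
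where the smooth non-convex function $f$ is fixed before the \emph{tilt} $\bxi$ is drawn. Without the tilt, the cost of reaching a gradient norm of $\eps$ is well understood. For a Lipschitz continuous Hessian, an order of $\eps^{-3/2}$ second-order queries is sufficient \cite{NP} and necessary \cite{CDHS}. Yet Newton-type methods are often run successfully to tolerances at which this bound says nothing.

The usual explanation is that typical problems are not degenerate. The Newton-MR analysis of Liu and Roosta \cite{LR} is built on this view. Their methods solve the Newton system with the minimum residual method (MINRES) \cite{PS} and use the non-positive curvature (NPC) directions that it detects. They assume that certain curvature quantities are bounded away from zero independently of $\eps$, through a regularity property of the Krylov subspaces, a condition on the eigenvalues that are relevant to the gradient, and a benign saddle property. From these they derive improved bounds on the number of Hessian-vector products.

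Non-degeneracy is indeed typical in a qualitative sense. By Sard's theorem, all critical points of $f_{\bxi}$ are almost surely non-degenerate. This says nothing about the constants, however, and the constants decide the complexity. The quantitative question is that of smoothed analysis \cite{ST}: \emph{what is the true complexity of \eqref{eq:obj} when no gap is assumed?} A natural guess is that noise of size $\sigma$ destroys all structure whose slope is below $\sigma$, so that $\eps^{-3/2}$ becomes $\max\{\eps,\sigma\}^{-3/2}$. We show that this guess is wrong, and we find the correct rate.

\begin{mdframed}
\textbf{Contributions and Main Results (Informal).} Let the $p$-th derivative of $f$ be $L$-Lipschitz, $p\geq2$, and let $f(\bx)-f(\zero)\geq\Delta(\norm{\bx}^2/R^2-1)$ for all $\bx$. Suppose that $\sigma\sqrt d R\leq\Delta\leq cLR^{p+1}$ for a small constant $c$. Define
\begin{equation}
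\label{eq:rate}
\mu\defeq\frac{\sigma}{R\sqrt d},\qquad
\cT_p\defeq\min\left\{\Delta L^{\frac1p}\eps^{-\frac{p+1}{p}},\;\;\Delta L^{\frac{2}{p-1}}\mu^{-\frac{p+1}{p-1}}\right\}.
\end{equation}
\begin{enumerate}[label={\bfseries(\arabic*)}]
\item If $\sigma\leq L(R/\sqrt d)^p$, $\cT_p$ is large, and $d\geq\mathrm{polylog}(\cT_p)$, then every randomized algorithm needs $\cT_p/\mathrm{polylog}(\cT_p)$ queries, on some such $f$, to find an $\eps$-stationary point of $f_{\bxi}$ with constant probability (Theorem~\ref{thm:lower}).
\item Conversely, $\bigO{\cT_p+\log\log(16+\sigma/\eps)}$ queries of order $p$ suffice (Theorem~\ref{thm:upper}). Under the conditions of (1), the exponents of all six parameters $\eps,\sigma,d,\Delta,L,R$ are therefore sharp.
\item For $p=2$, the upper bound is attained by a variant of Newton-MR that uses only gradients and Hessian-vector products. With any prescribed probability less than one, its high-accuracy version converges quadratically to a local minimizer whose Hessian eigenvalues are $\Omega(\mu)$ (Theorems~\ref{thm:iter} and~\ref{thm:oper}).
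\end{enumerate}
\end{mdframed}

Two consequences for $p=2$, in the range of (1), deserve mention. First, the $\eps^{-3/2}$ barrier withstands tilts whose norm is of order $dR\sqrt{L\eps}$, far larger than $\eps$. Second, worst-case complexity is dimension-free, but the smoothed complexity of high accuracy is not: the factor $d^{3/2}$ is necessary. Table~\ref{tab:rates} gives a summary.

\begin{table}[htbp]
\centering
\begin{tabular}{lccc}
\toprule
Order & Worst case \cite{NP,Birgin,CDHS} & Smoothed (this paper) & Transition at $\eps\approx$\\
\midrule
$p=2$ & $\eps^{-3/2}$ & $\min\{\eps^{-3/2},(\sqrt d/\sigma)^3\}$ & $\sigma^2/d$\\[1mm]
$p\geq2$ & $\eps^{-\frac{p+1}{p}}$ & $\min\{\eps^{-\frac{p+1}{p}},(\sqrt d/\sigma)^{\frac{p+1}{p-1}}\}$ & $(\sigma/\sqrt d)^{\frac{p}{p-1}}$\\
\bottomrule
\end{tabular}
\caption{Query complexity for fixed $\Delta,L,R$ under the conditions of Corollary~\ref{cor:main}. Polylogarithmic factors and an additive $\log\log$ term are omitted.}
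\label{tab:rates}
\end{table}

We close this section with definitions and a review of related work. Section~\ref{sec:minres} develops the properties of MINRES that we need. Section~\ref{sec:upper} contains the algorithms and upper bounds. The lower bound, which is our main contribution, is proved in Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open.

\subsubsection*{Notation and Definitions}
Vectors and matrices are bold. Norms are Euclidean, and derivatives are measured in the induced norm of multilinear forms. We write $t_+=\max\{t,0\}$ and $q\defeq p+1$. The initial point is the origin. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. The same holds for constants in $\bigO{\cdot}$. Eigenvectors and minimizers are selected by fixed measurable rules.

\begin{definition}[Function Class]
The class $\cF_p(\Delta,L,R)$ consists of all $f\in C^p(\real^d)$ whose $p$-th derivative is $L$-Lipschitz and which satisfy
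\begin{equation}
\label{eq:growth}
f(\bx)-f(\zero)\geq\Delta\left(\norm{\bx}^2/R^2-1\right),\qquad\forall\bx\in\real^d.
\end{equation}
\end{definition}

Some growth condition is needed to keep $f_{\bxi}$ bounded below. For example, a non-negative loss plus a ridge term $a\norm{\bx}^2$ satisfies \eqref{eq:growth} with $\Delta=f(\zero)$ and $R^2=\Delta/a$.

\begin{definition}[Smoothed Complexity]
An algorithm is given $\bxi$ and all parameters. A query at $\bx$ returns the value of $f$ and its first $p$ derivatives at $\bx$. The algorithm succeeds if its output is $\eps$-stationary, that is,
\begin{equation}
\label{eq:goal}
\norm{\nabla f_{\bxi}(\bx)}\leq\eps.
\end{equation}
The smoothed complexity $\cQ_p$ is the least query budget with which some randomized algorithm succeeds with probability at least $2/3$ for every $f\in\cF_p(\Delta,L,R)$. The probability is over $\bxi$ and the randomness of the algorithm.
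\end{definition}

\subsubsection*{Worst-case and Smoothed Complexity of Non-convex Optimization}
The rate $\eps^{-(p+1)/p}$ is attained by regularized Taylor methods \cite{NP,Birgin}. Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved its optimality with a chain of hidden directions, in dimension polynomial in $1/\eps$. For $p=2$, Wu et al.\ \cite{Wu} recently obtained lower bounds in logarithmic dimension through a hierarchy of tasks at growing length scales. Section~\ref{sec:chain} borrows both ideas. These results concern the unperturbed problem. With a Lipschitz gradient as well, Newton-CG needs $\tilde{\mathcal O}(\eps^{-7/4})$ gradients and Hessian-vector products \cite{ROW}, and the exponent $7/4$ is optimal for first-order methods \cite{Zhou,Zhang}.

Logarithmic or doubly logarithmic dependence on $\eps$ is known under strict saddle assumptions \cite{CDHSacc,PMR,GR}, with bounds that depend on the assumed constants. For MINRES-based methods, Zeng et al.\ \cite{Zeng} prove asymptotic saddle avoidance and superlinear convergence under detectability and \L ojasiewicz-type conditions.

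In smoothed analysis, Anagnostides and Sandholm \cite{AS} obtain $\log(1/\eps)$ rates for zero-sum games. Cortild and Cartis \cite{CC} study continuous optimization under a random quadratic perturbation with a Wishart Hessian. That perturbation adds curvature, whereas a tilt leaves the Hessian unchanged. We are not aware of earlier matching bounds for \eqref{eq:obj}.

Our upper bounds follow a random path of problems, each with the distribution of the input. This is in the spirit of the randomized homotopy of Beltr\'an and Pardo \cite{BP}. The use of noise to expose negative curvature is familiar from \cite{Jin}, and Section~\ref{sec:tensor} uses an isolation argument in the spirit of \cite{BV}. The device of Section~\ref{sec:register} resembles information embedding with periodic quantizers \cite{CW}.

\section{MINRES: The Sub-problem Solver}
\label{sec:minres}
Let $\bH$ be symmetric and $\bg\neq\zero$. Write $\cK_t=\mathrm{Span}\{\bg,\bH\bg,\ldots,\bH^{t-1}\bg\}$, and call the largest dimension of these spaces the grade. For $t$ up to the grade, the Lanczos process gives an orthonormal basis $\bV_t$ of $\cK_t$ and the tridiagonal matrix $\bT_t=\bV_t^\intercal\bH\bV_t$. For a shift $\bA$ of $\bH$, MINRES computes
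\[
\bs_t=\operatorname*{arg\,min}_{\bs\in\cK_t}\norm{\bA\bs+\bg},\qquad\br_t=-\bg-\bA\bs_t,\qquad \br_0=-\bg.
\]
Since $\br_t\perp\bA\cK_t$, we have $\norm{\bA\bs_t}\leq\norm{\bg}$ and $\ip{\br_t,\bg}=-\norm{\br_t}^2$. We also use \cite[Theorem 3.3]{LRminres}: if $t$ is the first index, up to the grade, with $\bV_t^\intercal\bA\bV_t\not\succ\zero$, then the non-zero vector $\br_{t-1}$ satisfies $\ip{\br_{t-1},\bA\br_{t-1}}\leq0$.

Algorithm~\ref{alg:step} runs two MINRES recurrences on one Lanczos process, so each iteration costs one product with $\bH$. The first has matrix $\bH+\lambda\eye$ and residuals $\tilde\br_t$, and it detects NPC. The second has matrix $\bA\defeq\bH+2\lambda\eye$, iterates $\bs_t$ and residuals $\br_t$. The two shifts play the same roles as in Capped CG \cite{ROW}.

\begin{algorithm}[htbp]
\caption{$\mathrm{Step}(\bH,\bg,\lambda,\rho)$}
\label{alg:step}
\begin{algorithmic}[1]
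\STATE If $\bg=\zero$, return $\bd=\zero$, `SHORT'
\FOR{$t=1,2,\ldots$}
\STATE Perform the $t$-th Lanczos iteration
\STATE If $\bT_t+\lambda\eye\not\succ\zero$, return $\bd=\rho\,\tilde\br_{t-1}/\norm{\tilde\br_{t-1}}$, `LONG'
\IF{$\norm{\br_t}\leq\lambda\norm{\bs_t}$}
\STATE If $\norm{\bs_t}<\rho$, return $\bd=\bs_t$, `SHORT'. Otherwise return $\bd=\rho\,\bs_t/\norm{\bs_t}$, `LONG'
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The loop ends no later than at the grade, where either NPC is detected or $\br_t=\zero$.

\subsection{Descent Properties}
A long step reduces the objective, and a short step ends at a small gradient.

\begin{lemma}
\label{lem:descent}
Let $\nabla^2f$ be $L$-Lipschitz. Call Algorithm~\ref{alg:step} with $\bH=\nabla^2f(\bx)$, $\bg=\nabla f_{\bzeta}(\bx)$ and $\rho=\lambda/L$, for any tilt $\bzeta$. Then $f_{\bzeta}(\bx+\bd)\leq f_{\bzeta}(\bx)$. A long step decreases $f_{\bzeta}$ by at least $\lambda^3/(3L^2)$. A short step satisfies $\norm{\nabla f_{\bzeta}(\bx+\bd)}\leq7\lambda^2/(2L)$.
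\end{lemma}
\begin{proof}
We claim that $\ip{\bg,\bd}+\frac12\ip{\bd,\bH\bd}\leq-\frac\lambda2\norm{\bd}^2$. For an NPC step, this follows from $\ip{\bg,\bd}\leq0$ and $\ip{\bd,\bH\bd}\leq-\lambda\norm{\bd}^2$. Otherwise, if $\bg\neq\zero$, then $\bd=\alpha\bs_t$ with $0<\alpha\leq1$ and $\ip{\bs_t,\bH\bs_t}\geq-\lambda\norm{\bs_t}^2$. Substituting $\bg=-\bA\bs_t-\br_t$ gives
\begin{align*}
\ip{\bg,\bd}+\tfrac12\ip{\bd,\bH\bd}
&=-\alpha\left(1-\tfrac\alpha2\right)\ip{\bs_t,\bH\bs_t}-2\alpha\lambda\norm{\bs_t}^2-\alpha\ip{\br_t,\bs_t}\\
&\leq\alpha\lambda\left(1-\tfrac\alpha2-2+1\right)\norm{\bs_t}^2=-\tfrac\lambda2\norm{\bd}^2.
\end{align*}
The Taylor remainder is at most $L\norm{\bd}^3/6\leq\lambda\norm{\bd}^2/6$, so the decrease is at least $\lambda\norm{\bd}^2/3$. For a short step, $\norm{\bg+\bH\bd}\leq3\lambda\rho$. The new gradient therefore has norm at most $3\lambda\rho+L\rho^2/2=7\lambda^2/(2L)$.
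\end{proof}

An eigenvalue is called $\bg$-relevant in \cite{LR} if $\bg$ is not orthogonal to its eigenspace. The next lemma is a quantitative statement of this kind. A small or negative eigenvalue that is sufficiently relevant forces a long step.

\begin{lemma}
\label{lem:relevant}
Let $\bv$ be a unit eigenvector of $\bH$ with eigenvalue at most $7\lambda$. If Algorithm~\ref{alg:step} returns a short step, then $|\ip{\bv,\bg}|\leq10\lambda\rho$.
\end{lemma}
\begin{proof}
Assume $\bg\neq\zero$, and let $\bA\bv=a\bv$, so that $a\leq9\lambda$. If $a\geq0$, then $|\ip{\bv,\bg}|=|a\ip{\bv,\bs_t}+\ip{\bv,\br_t}|\leq10\lambda\rho$.

Now let $a<0$. Write $\br_t=-\pi(\bA)\bg$, where $\pi$ has degree at most $t$ and $\pi(0)=1$. If $\theta\in\mathbb C$ is a root of $\pi$, then $\br_t=(\bA-\theta\eye)\bw$ for a non-zero $\bw$ in the complexification of $\cK_t$. From $\br_t\perp\bA\bw$, we get $\norm{\bA\bw}^2=\theta\,\bw^*\bA\bw$. No NPC was detected, so $\bw^*\bA\bw>0$ and $\theta$ is real and positive. Hence $\pi(a)=\prod_\theta(1-a/\theta)\geq1$, and $|\ip{\bv,\bg}|\leq|\ip{\bv,\br_t}|\leq\lambda\rho$.
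\end{proof}

\subsection{Complexity Analysis}
\begin{lemma}
\label{lem:inner}
If $\norm{\bH}\leq L_{\bg}$ and $\kappa\defeq2+L_{\bg}/\lambda$, then Algorithm~\ref{alg:step} performs at most $2+\frac12\sqrt\kappa\log(2\kappa+2)$ iterations.
\end{lemma}
\begin{proof}
Suppose that iteration $t\geq2$ is reached and detects no NPC. The spectrum of $\bT_t+2\lambda\eye$ then lies in $[\lambda,\kappa\lambda]$. For every polynomial $\pi$ of degree less than $t$, we have $\norm{\pi(\bA)\bg}=\norm{\bg}\norm{\pi(\bT_t+2\lambda\eye)\be_1}$. A scaled Chebyshev polynomial gives $\norm{\br_{t-1}}\leq2\norm{\bg}e^{-2(t-1)/\sqrt\kappa}$. The loop did not stop at $t-1$, so $\lambda\norm{\bs_{t-1}}<\norm{\br_{t-1}}$ and
\[
\norm{\bg}\leq\kappa\lambda\norm{\bs_{t-1}}+\norm{\br_{t-1}}<(\kappa+1)\norm{\br_{t-1}}.
\]
It follows that $t<1+\frac12\sqrt\kappa\log(2\kappa+2)$. Only the last iteration can detect NPC.
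\end{proof}

\section{Newton-MR: Algorithms and Smoothed Analysis}
\label{sec:upper}

\subsection{Blanket Assumptions}
\begin{assumption}
\label{ass:main}
We have $p\geq2$, $f\in\cF_p(\Delta,L,R)$, and $0<\sigma\sqrt dR\leq\Delta\leq LR^{p+1}$.
\end{assumption}

The condition $\sigma\sqrt dR\leq\Delta$ says that the tilt does not dominate the objective on the sub-level set. The last condition can be arranged by increasing $L$. Together they give $\mu\leq LR^{p-1}$. By \eqref{eq:growth},
\begin{equation}
\label{eq:gap}
\E\left[f_{\bxi}(\zero)-\inf f_{\bxi}\right]\leq\Delta+\frac{R^2\,\E\norm{\bxi}^2}{4\Delta}\leq\frac{5\Delta}{4}.
\end{equation}

Our algorithms change the tilt slightly before each step. For $0<\tau\leq\sigma$, define $h\in(0,1]$ by $\sigma^2(2h-h^2)=\tau^2$, and consider the stationary Gaussian chain
\begin{equation}
\label{eq:chain}
\bxi_0\sim\cN(\zero,\sigma^2\eye),\qquad\bxi_k=(1-h)\bxi_{k-1}+\tau\bz_k,
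\end{equation}
where the $\bz_k$ are independent standard Gaussian vectors. Let $N\defeq\lfloor\Delta/(h\sigma\sqrt dR)\rfloor\geq1$. Since $\sigma^2h\leq\tau^2\leq2\sigma^2h$,
\begin{equation}
\label{eq:N}
\frac{\Delta\mu}{2\tau^2}\leq N\leq\frac{2\Delta\mu}{\tau^2}.
\end{equation}
The fresh noise in \eqref{eq:chain} is independent of the current iterate. It therefore adds nothing to the expected objective, and this limits the total descent.

\begin{lemma}
\label{lem:budget}
Let Assumption~\ref{ass:main} hold. Let $\bx_0=\zero$, and let each $\bx_k$ be a bounded function of $\bxi_0,\ldots,\bxi_k$ with $G_k\defeq f_{\bxi_k}(\bx_{k-1})-f_{\bxi_k}(\bx_k)\geq0$. Then $\sum_{k=1}^N\E G_k\leq6\Delta$.
\end{lemma}
\begin{proof}
Let $\Phi_k=\E f_{\bxi_k}(\bx_k)-f(\zero)+2\Delta$ and $X_k=(\E\norm{\bx_k}^2)^{1/2}/R$. By the Cauchy--Schwarz inequality, $\E\ip{\bxi_k,\bx_k}\leq\sigma\sqrt dRX_k\leq\Delta X_k$. Then \eqref{eq:growth} gives $\Phi_k\geq\Delta(1+X_k^2-X_k)\geq\Delta X_k\geq0$. Since $\bz_k$ is independent of $\bx_{k-1}$ and $h\sigma\sqrt dR\leq\Delta/N$,
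\[
\Phi_k=\Phi_{k-1}+h\,\E\ip{\bxi_{k-1},\bx_{k-1}}-\E G_k\leq(1+1/N)\Phi_{k-1}-\E G_k.
\]
Unrolling this recursion yields $0\leq\Phi_N\leq e\,\Phi_0-\sum_{k=1}^N\E G_k$, and $\Phi_0=2\Delta$.
\end{proof}

\subsection{Newton-MR With Smoothed Complexity Guarantee}
Let $p=2$. For moderate accuracy, the tilt can stay fixed. Apply Algorithm~\ref{alg:step} repeatedly to $f_{\bxi}$ with $\lambda=\sqrt{2L\eps/7}$, and stop after the first short step. By Lemma~\ref{lem:descent} and \eqref{eq:gap}, this reaches \eqref{eq:goal} in $\bigO{1+\Delta L^{1/2}\eps^{-3/2}}$ expected iterations.

Algorithm~\ref{alg:main} handles high accuracy. It takes one step for each tilt along a path that ends at $\bxi$, and then takes unit Newton-MR steps. Every change of the tilt gives the gradient a fresh component along each eigenvector, so no separate eigenvalue oracle is needed.

\begin{algorithm}[htbp]
\caption{Newton-MR With Smoothed Complexity Guarantee}
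\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} tilt $\bxi$, parameters $\Delta,L,R,\sigma$, failure probability $0<\delta<1$
\STATE Set $\lambda=\delta\mu/30000$, $\rho=\lambda/L$, $\tau=20\lambda\rho$, and $h,N$ as above
\STATE Draw $K$ uniformly from $\{1,\ldots,N\}$ and set $\bxi_K=\bxi$, $\bx_0=\zero$
\STATE For $k=K,\ldots,1$, draw $\bxi_{k-1}\sim\cN((1-h)\bxi_k,\tau^2\eye)$
\FOR{$k=1,\ldots,K$}
\STATE $\bx_k=\bx_{k-1}+\mathrm{Step}\left(\nabla^2f(\bx_{k-1}),\nabla f_{\bxi_k}(\bx_{k-1}),\lambda,\rho\right)$
\ENDFOR
\STATE $\by_0=\bx_K$
\FOR{$j=0,1,\ldots$}
\STATE With $\bg_j=\nabla f_{\bxi}(\by_j)$, run MINRES on $\nabla^2f(\by_j)\bs=-\bg_j$ until $\norm{\br}\leq L\norm{\bg_j}^2/(32\lambda^2)$. If NPC is detected, report failure
\STATE $\by_{j+1}=\by_j+\bs$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The path is well defined because $\tau\leq\mu^2/L\leq\mu R\leq\sigma$.

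\begin{theorem}[Iteration Complexity of Algorithm~\ref{alg:main}]
\label{thm:iter}
Let Assumption~\ref{ass:main} hold with $p=2$. With probability at least $1-\delta$ over $\bxi$ and the algorithm, the points $\by_j$ converge to a local minimizer $\bx^\star$ of $f_{\bxi}$ with $\nabla^2f(\bx^\star)\succeq4\lambda\eye$, and $\norm{\bg_j}\leq\sigma\,4^{-2^j}$ for all $j$. On this event, for every $\eps>0$, condition \eqref{eq:goal} is reached within
\[
\bigO{\frac{\Delta L^2R^3d^{3/2}}{\delta^4\sigma^3}+\log\log\left(16+\frac\sigma\eps\right)}
\]
iterations.
\end{theorem}
\begin{proof}
The covariance of $\bxi_i$ and $\bxi_k$ in \eqref{eq:chain} depends only on $|i-k|$, so the chain is reversible. We may therefore regard it as generated forwards for $N$ steps, with $K$ independent and $\bxi=\bxi_K$. The step rule does not depend on $K$.

Let $\mathcal L_k$ be the event that step $k$ is long. By Lemmas~\ref{lem:descent} and~\ref{lem:budget} and by \eqref{eq:N},
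\[
\Pr(\mathcal L_K)\leq\frac{18\Delta L^2}{N\lambda^3}\leq\frac{36L^2\tau^2}{\mu\lambda^3}=\frac{14400\lambda}{\mu}\leq\frac\delta2.
\]
Let $\mathcal D_k$ be the event that $\lambda_{\min}(\nabla^2f(\bx_{k-1}))\leq7\lambda$, and let $\bv$ be a unit eigenvector for this smallest eigenvalue. Both are determined by $\bxi_0,\ldots,\bxi_{k-1}$. Given these tilts, $\ip{\bv,\nabla f_{\bxi_k}(\bx_{k-1})}$ is Gaussian with variance $\tau^2$. It lies in $[-\tau/2,\tau/2]$ with probability at most $1/\sqrt{2\pi}<1/2$. Since $\tau/2=10\lambda\rho$, Lemma~\ref{lem:relevant} gives $\Pr(\mathcal D_k\setminus\mathcal L_k)\leq\Pr(\mathcal D_k\cap\mathcal L_k)$. Hence $\Pr(\mathcal D_K\cup\mathcal L_K)\leq2\Pr(\mathcal L_K)\leq\delta$.

Suppose that neither event occurs. Then $\nabla^2f(\by_0)\succeq6\lambda\eye$, so $\nabla^2f\succeq4\lambda\eye$ on the ball $\cB$ of radius $2\rho$ about $\by_0$. Put $\beta_j=L\norm{\bg_j}/(16\lambda^2)$. By Lemma~\ref{lem:descent}, $\beta_0<1/4$. If $\by_j\in\cB$, then $\norm{\bs}\leq\norm{\bg_j}/(4\lambda)=4\rho\beta_j$, and
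\[
\norm{\bg_{j+1}}\leq\norm{\br}+\frac L2\norm{\bs}^2\leq\frac{L\norm{\bg_j}^2}{16\lambda^2},
\]
that is, $\beta_{j+1}\leq\beta_j^2$. By induction, $\beta_j\leq4^{-2^j}$ and the steps have total length at most $4\rho/3$. The iterates therefore stay in $\cB$ and converge to a stationary point there. Finally, $16\lambda^2/L\leq\tau\leq\sigma$, and \eqref{eq:N} gives $N=\bigO{\Delta L^2\delta^{-4}\mu^{-3}}$.
\end{proof}

\begin{theorem}[Operation Complexity of Algorithm~\ref{alg:main}]
\label{thm:oper}
Suppose in addition that $\norm{\nabla^2f}\leq L_{\bg}$, and let $\kappa=2+L_{\bg}/\lambda$. On the event in Theorem~\ref{thm:iter}, condition \eqref{eq:goal} is reached within
\[
\bigO{\sqrt\kappa\left[\frac{\Delta L^2}{\delta^4\mu^3}\log\kappa+\log\left(2+\frac\sigma\eps\right)\right]}
\]
gradient and Hessian-vector product evaluations.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:inner} bounds the cost of each of the first $K$ steps. Local step $j$ solves a positive definite system with condition number at most $\kappa$ to relative residual $\beta_j/2$. This takes $\bigO{\sqrt\kappa\log(1/\beta_j)}$ products. The numbers $\log(1/\beta_j)$ at least double at each step, and they are below $\log(\sigma/\eps)$ while $\norm{\bg_j}>\eps$. Summing them completes the proof.
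\end{proof}

\subsection{Derivatives of Every Order}
\label{sec:tensor}
For general $p$, we count queries only. The method below minimizes Taylor models globally, and we make no claim about its arithmetic cost. For a given tilt $\bzeta$, let $M_{\bx}(\by)$ be the $p$-th order Taylor polynomial of $f_{\bzeta}$ at $\bx$, plus $L\norm{\by-\bx}^q$. Taylor's theorem gives
\begin{gather}
\tfrac12L\norm{\by-\bx}^q\leq M_{\bx}(\by)-f_{\bzeta}(\by)\leq2L\norm{\by-\bx}^q,\label{eq:model}\\
\norm{\nabla M_{\bx}(\by)-\nabla f_{\bzeta}(\by)}\leq(p+2)L\norm{\by-\bx}^p.\label{eq:modelgrad}
\end{gather}

\begin{theorem}[Upper Bound at Every Order]
\label{thm:upper}
If $p\geq2$ and $0<\sigma\sqrt dR\leq\Delta\leq LR^{p+1}$, then $\cQ_p=\bigO{\cT_p+\log\log(16+\sigma/\eps)}$.
\end{theorem}
\begin{proof}
The first term in \eqref{eq:rate} is classical \cite{Birgin}. Move repeatedly to a global minimizer of the model with tilt $\bxi$. By \eqref{eq:model} and \eqref{eq:modelgrad}, each step that does not reach \eqref{eq:goal} decreases $f_{\bxi}$ by at least $cL(\eps/L)^{q/p}$. By \eqref{eq:gap}, the initial gap is at most $4\Delta$ with probability above $2/3$.

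For the second term, let $A$ be a large constant and set
\[
\rho=\left(\frac{\mu}{A^2L}\right)^{\frac1{p-1}}\leq R,\qquad\gamma=L\rho^q,\qquad\tau=\frac{A\gamma}{\rho}=\frac{\mu\rho}{A}\leq\frac{\sigma}{A\sqrt d}.
\]
Then $\tau^2=\mu\gamma$, so $\Delta/(2\gamma)\leq N\leq2\Delta/\gamma$. This is the order of the second term.

\emph{The path.} Along the chain \eqref{eq:chain}, let $\bx_k$ minimize $M_{\bx_{k-1}}$, with tilt $\bxi_k$, over the closed ball $\cB_k$ of radius $\rho$ about $\bx_{k-1}$. The function
\[
\Gamma_k(\bzeta)\defeq f_{\bzeta}(\bx_{k-1})-\min_{\cB_k}f_{\bzeta}
\]
is convex and non-negative. By \eqref{eq:model}, $G_k\geq\max\{0,\Gamma_k(\bxi_k)-2\gamma\}$. For an independent uniform $K\in\{1,\ldots,N\}$, Lemma~\ref{lem:budget} gives $\E\Gamma_K(\bxi_K)\leq14\gamma$.

Draw $\theta$ uniformly from $[0,1/2]$ and replace the last tilt by
\[
\bxi=(1-h)\bxi_{K-1}+\tau\sqrt\theta\,\bz_K.
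\]
Given $K$ and $\theta$, this vector has law $\cN(\zero,(1-\eta)\sigma^2\eye)$, where $\eta=(1-\theta)\tau^2/\sigma^2\leq1/(A^2d)$. Its Kullback--Leibler divergence from the true law of the input is $\frac d2(-\eta-\log(1-\eta))\leq d\eta^2/2$. By Pinsker's inequality, the total variation distance is at most $A^{-2}$. The algorithm draws $K$ and $\theta$, and samples $\bxi_0,\ldots,\bxi_{K-1}$ from their conditional law given $\bxi$. At a loss of $A^{-2}$ in probability, we may thus analyze the forward experiment just described.

\emph{Isolation.} Let $\by^\star$ minimize $f_{\bxi}$ over $\cB_K$. For $a,b>0$, let $\cE(a,b)$ be the event that some $\by\in\cB_K$ satisfies
\[
f_{\bxi}(\by)\leq f_{\bxi}(\by^\star)+a\gamma\quad\text{and}\quad\norm{\by-\by^\star}\geq b\rho.
\]
We claim that
\begin{equation}
\label{eq:isolation}
\Pr(\cE(a,b))\leq\frac{784\,a}{A^2b^2}\qquad\text{whenever}\quad u\defeq\frac{4a^2}{A^2b^2}\leq\frac12.
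\end{equation}
Let $s=\tau\sqrt u=2a\gamma/(b\rho)$, and let $\bz$ be an independent standard Gaussian vector. For any $\by\in\cB_K$, testing the minimum in $\Gamma_K$ at $\by^\star$ and at $\by$ gives
\[
\Gamma_K(\bxi+s\bz)\geq\Gamma_K(\bxi)+s\ip{\bz,\by^\star-\bx_{K-1}}+\big(s\ip{\bz,\by-\by^\star}-f_{\bxi}(\by)+f_{\bxi}(\by^\star)\big)_+.
\]
The middle term has mean zero. On $\cE(a,b)$, with $\by$ a witness, the last term is at least $a\gamma$ with probability at least $\Pr(\cN(0,1)\geq1)>1/7$.

Condition on $K$ and $\bxi_0,\ldots,\bxi_{K-1}$, and put $V(t)=\E_{\bz}\Gamma_K((1-h)\bxi_{K-1}+\tau\sqrt t\,\bz)$. This function is non-negative, and it is non-decreasing by Jensen's inequality. We have shown that $V(\theta+u)-V(\theta)\geq(a\gamma/7)\Pr(\cE(a,b)\mid\theta)$. Moreover,
\[
2\int_0^{1/2}\big(V(\theta+u)-V(\theta)\big)\,\mathrm d\theta\leq2uV(1).
\]
Removing the conditioning and using $\E V(1)\leq14\gamma$ proves \eqref{eq:isolation}.

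\emph{The local phase.} Set $\by_0=\bx_{K-1}$, and let $\by_{j+1}$ minimize $M_{\by_j}$, with tilt $\bxi$, over $\cB_K$. Let $b_j=2^{-(5/4)^j}$. Since $\E\Gamma_K(\bxi)\leq\E V(1)$, Markov's inequality and \eqref{eq:isolation} bound the total probability of the events
\[
\{\Gamma_K(\bxi)>\sqrt A\gamma\},\qquad\cE(\sqrt A,1/2),\qquad\cE(2b_j^3,b_{j+1}),\quad j\geq0,
\]
by $14A^{-1/2}+3136A^{-3/2}+1568A^{-2}\sum_jb_j^{1/2}$. For large $A$, this is below $1/3-A^{-2}$.

Suppose that none of them occurs. Then $\norm{\by_0-\by^\star}<b_0\rho=\rho/2$. If $\norm{\by_j-\by^\star}<b_j\rho$, then \eqref{eq:model} gives $f_{\bxi}(\by_{j+1})\leq M_{\by_j}(\by^\star)\leq f_{\bxi}(\by^\star)+2b_j^3\gamma$, and hence $\norm{\by_{j+1}-\by^\star}<b_{j+1}\rho$. All iterates are thus interior to $\cB_K$, so $\nabla M_{\by_j}(\by_{j+1})=\zero$. By \eqref{eq:modelgrad} and $L\rho^p\leq\sigma$, we obtain $\norm{\nabla f_{\bxi}(\by_{j+1})}\leq(p+2)\sigma(2b_j)^p$. This is at most $\eps$ after $\bigO{\log\log(16+\sigma/\eps)}$ steps. Every step uses one query.
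\end{proof}

\section{Lower Bound: Hard Instances That Survive the Tilt}
\label{sec:lower}
The construction has two parts. The first is a long chain of hidden variables that can be stored in few coordinates. The second is a nonlinear substitute for a coordinate, which responds to the forces exerted by the chain but hardly responds to the tilt.

\subsection{A Chain That Reuses Its Coordinates}
\label{sec:chain}
Fix a smooth non-decreasing $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$. Put
\[
\psi_0(t)=1-\Psi(2t-3/4),\qquad\psi_1(t)=\Psi(t-1/2).
\]
Thus $\psi_0$ falls from one to zero on $[1/2,5/8]$, and $\psi_1$ rises from zero to one on $[3/4,1]$. Let
\[
D_j=3\cdot2^j-2,\qquad B_j=(4+12j)2^j,\qquad A_j=B_{j-1}+4\cdot2^j,\qquad\ell_j=2^{j/q}.
\]
We define $F_j$ on $[-2,2]^{D_j}$ recursively, starting from $F_0(y)=-(y+2)$. For $j\geq1$, write $\by=(\by',\alpha,\by'',\beta)$, where $\by'$ and $\by''$ have length $D_{j-1}$ and last entries $y'_{\rm end}$ and $y''_{\rm end}$. Set
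\begin{equation}
\label{eq:F}
\begin{aligned}
F_j(\by)={}&\psi_0(\alpha)\left[F_{j-1}(\by')-2^j\Psi(y'_{\rm end})(\alpha+2)+A_j\right]-A_j\\
&+\psi_1(\alpha)\left[F_{j-1}(\by'')-2^j\Psi(y''_{\rm end})(\beta+2)\right]-2^j\Psi(\alpha)(\alpha+2).
\end{aligned}
\end{equation}
Completing the first sub-chain pulls $\alpha$ up. This switches the first sub-chain off and the second on. Completing the second pulls $\beta$ up.

The variables $\alpha$ and $\beta$ have \emph{level} $j$ and occupy the \emph{slots} $(j,0)$ and $(j,1)$. The variable of $F_0$ has level $0$ and slot $(0,1)$. The entries of $\by'$ and $\by''$ inherit their levels and slots. So the $D_J$ variables of $F_J$ share $2J+1$ slots. We write $j(i)$ for the level of variable $i$.

\begin{lemma}
\label{lem:chain}
For every $J\geq0$, the following hold on $[-2,2]^{D_J}$.
\begin{enumerate}[label={\bfseries(\roman*)}]
\item $-B_J\leq F_J\leq0$, and $-C(J+1)2^{j(i)}\leq\partial_iF_J\leq0$ for all $i$.
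\item If $i\geq2$ and $y_{i-1},y_i<1/4$, then $\partial_iF_J(\by)=0$.
\item At each point, at most one variable in each slot has a non-zero partial derivative.
\item If $y_{D_J}<1$, then some $i$ satisfies $y_i<1$ and $\partial_iF_J(\by)\leq-2^{j(i)}$.
\item Let $\bx\mapsto\by(\bx)\in[-2,2]^{D_J}$ be smooth, with $\norm{\nabla^ay_i}\leq C\ell_{j(i)}^{-a}$ for $1\leq a\leq q$. Then $\norm{\nabla^q(F_J\circ\by)}=\bigO{(J+1)^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
All claims are clear for $F_0$. We use induction through \eqref{eq:F}.

(i) The first bracket lies in $[0,A_j]$ and the second in $[-A_j,0]$. Hence $0\geq F_j\geq-2A_j-4\cdot2^j=-B_j$. Since $\psi_0'\leq0\leq\psi_1'$, every term in every partial derivative is non-positive. The derivatives of $F_j$ in $\alpha$ and $\beta$ are $\bigO{(j+1)2^j}$. Passing to $F_{j+1}$ multiplies them by a factor in $[0,1]$, and adds $\bigO{2^j}$ in the case of $\beta$. Later stages only multiply them by factors in $[0,1]$.

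(ii) For $\alpha$, the hypothesis makes $\Psi(y'_{\rm end})$, $\Psi(\alpha)$, $\Psi'(\alpha)$, $\psi_0'(\alpha)$ and $\psi_1'(\alpha)$ vanish. For the first entry of $\by''$, it gives $\psi_1(\alpha)=0$. For $\beta$, it gives $\Psi(y''_{\rm end})=0$. For the other entries, use the induction hypothesis and $\Psi'(y_i)=0$.

(iii) Since $\psi_0\psi_1=0$, all derivatives in $\by'$ vanish or all derivatives in $\by''$ vanish. In the remaining sub-chain, the coupling term affects only the last entry, which is the only entry of that sub-chain in its slot.

(iv) Let $\beta<1$, and recall that all terms of all partial derivatives are non-positive. If $\alpha\leq1/2$, then $\psi_0(\alpha)=1$. In this case, either $y'_{\rm end}<1$ and the induction hypothesis applies to $\by'$, or $\partial_\alpha F_j\leq-2^j$. If $1/2<\alpha<1$, the last term of \eqref{eq:F} gives $\partial_\alpha F_j\leq-2^j$. If $\alpha\geq1$, then $\psi_1(\alpha)=1$. In this case, either $y''_{\rm end}<1$ and the induction hypothesis applies to $\by''$, or $\partial_\beta F_j=-2^j$.

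(v) Let $U_j^a$ be the supremum of $\norm{\nabla^a(F_j\circ\by)}$ over all points and admissible maps. Near any point, one of $\psi_0(\alpha)$ and $\psi_1(\alpha)$ vanishes identically, and the other lies in $[0,1]$. Since $2^j=\ell_j^q$ and $\ell_{j-1}\geq\ell_j/2$, the product and chain rules give
\[
U_j^a\leq U_{j-1}^a+C\sum_{b=0}^{a-1}\ell_j^{\,b-a}U_{j-1}^b+C(j+1)\ell_j^{\,q-a},\qquad1\leq a\leq q.
\]
By (i), $U_j^0\leq C(j+1)\ell_j^q$. Suppose that $U_j^b\leq C(j+1)\ell_j^{\,q-b}$ for all $j$ and all $b<a$. Then $U_j^a-U_{j-1}^a\leq C(j+1)\ell_j^{\,q-a}$. For $a<q$, these bounds grow geometrically in $j$, so their sum is $\bigO{(j+1)\ell_j^{\,q-a}}$. For $a=q$, their sum is $\bigO{(j+1)^2}$.
\end{proof}

\subsection{Registers That Absorb the Noise}
\label{sec:register}
A \emph{register} is a block of coordinates with a separable convex potential $W$ and a scalar readout $Z$. The readout is built from a sum of sines. A random tilt gives the sines independent phases, so they largely cancel. A force along $\nabla Z$ moves each coordinate only slightly, but changes all the sines in the same direction. Only coordinates that land in a window of width about $w$ take part. Letting few of them do so is what produces the sharp dependence on $d$.

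\begin{lemma}
\label{lem:register}
Let $P$ be an integer larger than a suitable constant. Let $m=P^{12}$, $w\geq P^3$, $s>0$, and $n=\lceil m\max\{1,s/w\}\rceil$. Define
\[
W(\bx)=\sum_{i=1}^n\left[\tfrac12x_i^2+\tfrac1q\left(|x_i|-4w\right)_+^q\right].
\]
There is a smooth $Z:\real^n\to[-2,2]$, with $\norm{\nabla Z}\leq1/2$ and $\norm{\nabla^aZ}\leq C$ for $1\leq a\leq q$, that has the following property. With probability at least $1-C/P$ over $\bzeta\sim\cN(\zero,s^2\eye)$, for all $\bx\in\real^n$, $u\in\{\pm1\}$ and $\omega\in[P^2,P^3]$,
\[
\norm{\nabla W(\bx)-\bzeta-\omega u\nabla Z(\bx)}\leq1\quad\Longrightarrow\quad uZ(\bx)\geq1.
\]
\end{lemma}
\begin{proof}
Fix a smooth even $\chi:\real\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Fix a smooth odd $S:\real\to[-2,2]$ with bounded derivatives, $0\leq S'\leq1$, and $S(t)=t$ on $[-1,1]$. Define
\[
\phi(t)=\chi(t/w)\sin t,\qquad\nu(\bx)=\sum_i\chi\left(\frac{x_i}{2w}\right),\qquad z(\bx)=\chi\left(\frac{\nu(\bx)}{10m}\right)\frac{\sum_i\phi(x_i)}{\sqrt{Pm}},
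\]
and let $Z=S\circ z$.

\emph{Derivatives.} On the support of $z$ we have $\nu\leq20m$, so at most $20m$ coordinates lie in the support of $\phi$. There, $\sum_i\phi(x_i)$ is $\bigO m$ and its gradient is $\bigO{\sqrt m}$. A non-negative function with bounded second derivative satisfies $(\chi')^2\leq C\chi$, so $\norm{\nabla\nu}=\bigO{\sqrt m}$ as well. The higher derivatives of both sums are diagonal tensors with bounded entries, and hence have bounded norms. It follows that the derivatives of $\chi(\nu/(10m))$ of orders $1,\ldots,q$ are $\bigO{m^{-1/2}}$, and those of $z$ are $\bigO{P^{-1/2}}$. This gives the bounds on $Z$, and also $\norm{\nabla z}\leq1/2$.

\emph{The good event.} The expected number of indices with $|\zeta_i|\leq5w$ is at most $n\min\{1,4w/s\}\leq8m$. Also, $\E\phi(\zeta_i)=0$ by symmetry, and
\[
\E\phi'(\zeta_i)^2\geq\E\left[\cos^2\zeta_i\cdot\mathbf 1_{|\zeta_i|\leq w}\right]\geq\tfrac16\min\{1,w/s\}.
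\]
For $s\leq w$, the last step follows from $\E\cos^2\zeta_i\geq1/2$ and $\Pr(|\zeta_i|>w)\leq1/3$. For $s>w$, the density is at least $0.24/s$ on $[-w,w]$, and $\int_{-w}^w\cos^2\geq w-1/2$. Each of the three sums below has variance $\bigO m$. By Chebyshev's inequality, with probability at least $1-C/P$,
\begin{equation}
\label{eq:good}
\sum_i\mathbf 1_{|\zeta_i|\leq5w}\leq9m,\qquad\Big|\sum_i\phi(\zeta_i)\Big|\leq\frac{\sqrt{Pm}}4,\qquad\sum_i\phi'(\zeta_i)^2\geq\frac m{12}.
\end{equation}

\emph{The response.} Assume \eqref{eq:good}, and write the hypothesis as
\[
\nabla W(\bx)-\bzeta=\bv\defeq bu\nabla z(\bx)+\be,\qquad b=\omega S'(z(\bx))\in[0,P^3],\qquad\norm{\be}\leq1.
\]
Then $\norm{\bv}\leq P^3\leq w$. The function $\partial_iW$ is odd and increasing in $x_i$, and equals $x_i$ on $[-4w,4w]$. So $|x_i|\leq4w$ implies $|\zeta_i|\leq5w$, which gives $\nu(\bx)\leq9m$. The cutoff in $z$ therefore equals one near $\bx$, and
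\[
v_i=\frac{bu\,\phi'(x_i)}{\sqrt{Pm}}+e_i.
\]
If $|\zeta_i|>3w$, then $|x_i|>2w$, and $\phi$ vanishes near both $x_i$ and $\zeta_i$. For the remaining indices, of which there are at most $9m$, we have $|x_i|\leq4w$ and $x_i=\zeta_i+v_i$. Expanding $\phi$ and $\phi'$ about $\zeta_i$ and applying the Cauchy--Schwarz inequality over these indices,
\begin{align*}
\sum_i\phi(x_i)-\sum_i\phi(\zeta_i)&=\sum_i\phi'(\zeta_i)v_i+\bigO{\norm{\bv}^2}\\
&=\frac{bu}{\sqrt{Pm}}\sum_i\phi'(\zeta_i)^2+\bigO{\frac{b\norm{\bv}}{\sqrt P}+\sqrt m+\norm{\bv}^2}.
\end{align*}
The error is $\bigO{P^6}$, while $\sqrt{Pm}=P^{13/2}$. For large $P$, \eqref{eq:good} now gives
\[
uz(\bx)\geq-\frac12+\frac b{12P}.
\]
If $uz(\bx)<1$, then $|z(\bx)|<1$, so $b=\omega\geq P^2$. The right-hand side then exceeds one, a contradiction. Hence $uz(\bx)\geq1$ and $uZ(\bx)=S(uz(\bx))\geq1$.
\end{proof}

\subsection{The Hard Instance}
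We first combine the two parts in units where the tolerance is one.

\begin{proposition}
\label{prop:hard}
For each $p\geq2$ there are constants $a$ and $C_1\geq3$ with the following property. Let $J\geq2$ be an integer and $M=J^a$. Let the integer $n_\star\geq M$ and the numbers $\hat\sigma,\hat R>0$ satisfy
\begin{equation}
\label{eq:radius}
M\left(\hat\sigma^2/n_\star+n_\star\hat\sigma^{2/p}+2^{2J/q}\right)\leq\hat R^2.
\end{equation}
Then there is a random function $\hat f$ of at most $Mn_\star$ variables, whose $p$-th derivative is $C_1M$-Lipschitz, with
\[
\hat f(\bx)-\hat f(\zero)\geq-M2^J+M\big(\norm{\bx}-\hat R/2\big)_+^q.
\]
For an independent $\bxi\sim\cN(\zero,\hat\sigma^2\eye)$, any algorithm that makes at most $2^J$ queries outputs a point with $\|\nabla\hat f_{\bxi}(\bx)\|\leq1$ with probability at most $1/10$.
\end{proposition}
\begin{proof}
\emph{Construction.} Let $D=D_J$ and $k=\lceil128\log(20D^2)\rceil=\bigO J$. Let $P$ be a sufficiently large constant integer multiple of $J^2$, and let $m=P^{12}$. Every quantity below that is bounded by a fixed power of $J$ is at most $M$ once $a$ is large enough.

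Give each slot $k$ registers on disjoint blocks of coordinates. At level $j$, use $W_j$ and $Z_j$ from Lemma~\ref{lem:register} with
\[
s_j=\hat\sigma/\ell_j^p,\qquad w_j=\max\{P^3,ms_j/n_\star\},\qquad n_j=\lceil m\max\{1,s_j/w_j\}\rceil\leq n_\star.
\]
There are $k(2J+1)$ registers, so the dimension is at most $Mn_\star$. Denote by $\bx^{[i,l]}$ the $l$-th register in the slot of variable $i$. Draw independent uniform sign vectors $\bu_1,\ldots,\bu_D\in\{\pm1\}^k$, and define
\begin{align*}
y_i(\bx)&=\frac1k\sum_{l=1}^ku_{i,l}\,Z_{j(i)}\big(\bx^{[i,l]}/\ell_{j(i)}\big),\\
\hat f(\bx)&=\sum_{\text{registers }\mathfrak r}2^jW_j(\bx^{\mathfrak r}/\ell_j)+kP^2F_J(\by(\bx))+M\big(\norm{\bx}-\hat R/2\big)_+^q,
\end{align*}
where $j$ in the sum is the level of $\mathfrak r$. Variables in the same slot read the same registers with different signs.

\emph{Regularity.} The first term is separable and $2^j=\ell_j^q$, so its $p$-th derivative is $p!$-Lipschitz. Here we use $p\geq2$, which makes the quadratic part irrelevant. By Lemma~\ref{lem:chain}(v), the second term has $q$-th derivative bounded by $CkP^2J^2\leq M$. The third term is $C^p$. Its $q$-th derivative is $\bigO M$ off the sphere of radius $\hat R/2$, because the $b$-th derivative of $\norm{\bx}$ is $\bigO{\norm{\bx}^{1-b}}$. This gives $C_1$, independently of $a$. The lower bound on $\hat f(\bx)-\hat f(\zero)$ follows from $W_j\geq W_j(\zero)=0$ and Lemma~\ref{lem:chain}(i).

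\emph{The radial term is inactive.} Let $\|\nabla\hat f_{\bxi}(\bx)\|\leq1$. Fix a register $\mathfrak r$ of level $j$, the $l$-th in its slot, and put $\tilde\bx=\bx^{\mathfrak r}/\ell_j$ and $\bzeta=\bxi^{\mathfrak r}/\ell_j^p\sim\cN(\zero,s_j^2\eye)$. By Lemma~\ref{lem:chain}(iii), there is a variable $i$ in this slot such that all the others have zero partial derivative at $\by(\bx)$. Dividing this block of the gradient by $\ell_j^p\geq1$ gives
\begin{equation}
\label{eq:block}
\norm{\nabla W_j(\tilde\bx)+\vartheta\tilde\bx-\bzeta-\omega u_{i,l}\nabla Z_j(\tilde\bx)}\leq1,\qquad\omega=\frac{P^2|\partial_iF_J(\by(\bx))|}{2^j}\leq P^3.
\end{equation}
Here $\vartheta\geq0$ comes from the radial term, and the bound on $\omega$ is Lemma~\ref{lem:chain}(i).

Corresponding entries of $\nabla W_j(\tilde\bx)$ and $\vartheta\tilde\bx$ have the same sign. So each coordinate $r$ of the register satisfies $(|\tilde x_r|-4w_j)_+^p\leq|\zeta_r|+P^3$, and therefore $|x_r|\leq5w_j\ell_j+|\xi_r|^{1/p}$. Summing over all coordinates,
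\[
\norm{\bx}^2\leq X\defeq\sum_r\left(50w_j^2\ell_j^2+2|\xi_r|^{2/p}\right),
\]
where $j$ is the level of coordinate $r$. The variable $X$ depends only on $\bxi$. We bound $n_jw_j^2\ell_j^2$ in three cases.
\begin{itemize}
\item If $w_j=ms_j/n_\star$, it is at most $m^2s_j^2\ell_j^2/n_\star\leq m^2\hat\sigma^2/n_\star$.
\item If $w_j=P^3$ and $s_j\geq1$, then $\ell_j\leq\hat\sigma^{1/p}$, and it is at most $P^6n_\star\hat\sigma^{2/p}$.
\item If $w_j=P^3$ and $s_j<1$, then $n_j=m$, and it is at most $P^6m\,2^{2J/q}$.
\end{itemize}
Also, $\E|\xi_r|^{2/p}\leq\hat\sigma^{2/p}$. By \eqref{eq:radius}, $\E X\leq\hat R^2/160$ for large $a$. With probability at least $39/40$, every point with $\|\nabla\hat f_{\bxi}(\bx)\|\leq1$ thus has $\norm{\bx}\leq\hat R/2$, and hence $\vartheta=0$.

\emph{Stationary points complete the chain.} By the choice of $P$, the conclusion of Lemma~\ref{lem:register} holds for all registers with probability at least $39/40$. Assume this event and the previous one. Suppose that $\|\nabla\hat f_{\bxi}(\bx)\|\leq1$ and $y_D(\bx)<1$, and take $i$ from Lemma~\ref{lem:chain}(iv). For every register in its slot, \eqref{eq:block} holds with this $i$, with $\vartheta=0$, and with $\omega\in[P^2,P^3]$. Lemma~\ref{lem:register} makes each of the $k$ summands in $y_i(\bx)$ at least one, which contradicts $y_i(\bx)<1$. So, with probability at least $19/20$,
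\begin{equation}
\label{eq:complete}
\|\nabla\hat f_{\bxi}(\bx)\|\leq1\quad\Longrightarrow\quad y_D(\bx)\geq1.
\end{equation}

\emph{Each query advances the chain by at most one.} Since $2^J\leq D-1$, we may assume that the algorithm queries $\bx_1,\ldots,\bx_{D-1}$ and outputs $\bx_D$. Let $\hat f^{(t)}$ be $\hat f$ with $y_i$ replaced by zero for all $i>t$. It depends only on $\bu_1,\ldots,\bu_t$. Consider the modified run in which query $t$ is answered using $\hat f^{(t)}$. In this run, $\bx_t$ is independent of $\bu_i$ for $i\geq t$. Hoeffding's inequality and $|Z_j|\leq2$ give $\Pr(y_i(\bx_t)\geq1/4)\leq e^{-k/128}$.

With probability at least $19/20$, we therefore have $y_i(\bx_t)<1/4$ for all $t\leq i\leq D$. On this event, Lemma~\ref{lem:chain}(ii) shows that $\hat f=\hat f^{(t)}$ near $\bx_t$: the variables after the $t$-th can be moved to zero along a segment on which their partial derivatives vanish. By induction on $t$, the true run coincides with the modified run. Its output has $y_D(\bx_D)<1/4$. Together with \eqref{eq:complete}, this proves the proposition.
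\end{proof}

\subsection{Optimal Smoothed Complexity}

\begin{theorem}[Smoothed Lower Bound]
\label{thm:lower}
For each $p\geq2$ there are constants $c_0\in(0,1)$ and $C_0$ with the following property. Suppose that
\begin{equation}
\label{eq:regime}
\Delta\leq c_0LR^{p+1},\qquad0<\sigma\leq L\big(R/\sqrt d\big)^p,\qquad\cT_p\geq C_0,\qquad d\geq(\log\cT_p)^{C_0}.
\end{equation}
For every randomized algorithm that makes at most $\cT_p/(\log\cT_p)^{C_0}$ queries, there is an $f\in\cF_p(\Delta,L,R)$ on which it succeeds with probability at most $1/10$.
\end{theorem}
\begin{proof}
Let $\rho_\star=\max\{(\eps/L)^{1/p},(\mu/L)^{1/(p-1)}\}$, so that $\cT_p=\Delta/(L\rho_\star^q)\leq(R/\rho_\star)^q$. With $M=J^a$ and $\Lambda=C_1M$ from Proposition~\ref{prop:hard}, let $J\geq2$ be the largest integer such that $2^J\Lambda^{4q}\leq\cT_p$. For large $C_0$, such a $J$ exists. It satisfies $J\leq\log_2\cT_p$, and hence $2^J\geq\cT_p/(\log\cT_p)^{C_0}$ and $d\geq2\Lambda^3$. Choose
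\[
\beta=\Lambda^3\rho_\star,\qquad\alpha=\frac{L\beta^q}{\Lambda},\qquad\hat\sigma=\frac{\sigma\beta}{\alpha},\qquad\hat R=\frac R\beta,\qquad n_\star=\left\lfloor\frac d{\Lambda^2}\right\rfloor.
\]
Then $n_\star\geq M$, $Mn_\star\leq d$, and $d/n_\star\leq2\Lambda^2$. Moreover,
\begin{gather*}
\frac{\hat\sigma^2}{n_\star\hat R^2}=\frac{\Lambda^2d}{n_\star}\left(\frac{\mu}{L\beta^{p-1}}\right)^2\leq\frac{2\Lambda^4}{\Lambda^6}\leq\frac1\Lambda,\qquad
\frac{n_\star\hat\sigma^{2/p}}{\hat R^2}=\frac{n_\star}{R^2}\left(\frac{\Lambda\sigma}{L}\right)^{2/p}\leq\frac{n_\star\Lambda}{d}\leq\frac1\Lambda,\\
\frac{2^{2J/q}}{\hat R^2}\leq\left(\frac{2^J\Lambda^{3q}}{\cT_p}\right)^{2/q}\leq\frac1\Lambda.
\end{gather*}
Since $\Lambda\geq3M$, condition \eqref{eq:radius} holds. Split $\bx=(\bx',\bx'')$, where $\bx'$ holds the variables of $\hat f$, and let
\[
f(\bx)=\alpha\hat f(\bx'/\beta)+\Delta\norm{\bx''}^2/R^2.
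\]
Its $p$-th derivative is Lipschitz with constant $\alpha\Lambda/\beta^q=L$. Since $\alpha M2^J\leq\Delta\Lambda^{3q}2^J/\cT_p\leq\Delta/2$, we have
\[
f(\bx)-f(\zero)\geq-\frac\Delta2+\frac{LR^q}{C_1}\left(t-\frac12\right)_+^q+\frac{\Delta\norm{\bx''}^2}{R^2},\qquad t=\frac{\norm{\bx'}}R.
\]
For $t^2\leq1/2$, this implies \eqref{eq:growth}. For $t^2>1/2$, we have $(t-1/2)^q\geq ct^2$, and \eqref{eq:growth} follows when $c_0\leq c/C_1$. Thus $f\in\cF_p(\Delta,L,R)$.

The gradient of $f_{\bxi}$ in $\bx'$ is $(\alpha/\beta)\big(\nabla\hat f(\bx'/\beta)-\beta\bxi'/\alpha\big)$, where $\beta\bxi'/\alpha\sim\cN(\zero,\hat\sigma^2\eye)$. Also, $\eps\leq L\rho_\star^p\leq\alpha/\beta$. A point satisfying \eqref{eq:goal} therefore solves the problem in Proposition~\ref{prop:hard}, and each query to $f$ is simulated by one query to $\hat f$. The success probability, averaged over the sign vectors, is at most $1/10$. The same bound then holds for some fixed choice of the signs.
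\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the result announced in the introduction.

\begin{corollary}
\label{cor:main}
Let $p\geq2$. If \eqref{eq:regime} holds and $\sigma\sqrt dR\leq\Delta$, then
\[
\frac{\cT_p}{(\log\cT_p)^{C_0}}\leq\cQ_p\leq C\left(\cT_p+\log\log\left(16+\frac\sigma\eps\right)\right).
\]
\end{corollary}

The lower bound uses only that the answer to a query is determined by $f$ near the query point. It also asks only for first-order stationarity. For $p=2$, $\eps\leq\mu^2/L$ and constant $\delta$, the local minimizer of Theorem~\ref{thm:iter} is therefore no more expensive than an arbitrary $\eps$-stationary point, up to the logarithmic terms and within the range of Corollary~\ref{cor:main}.

\begin{remark}[Contrast Between Random and Chosen Tilts]
Let Assumption~\ref{ass:main} hold with $p=2$, and suppose that the algorithm may choose any tilt of norm at most $\sigma\sqrt d$. Put $b=\sigma\sqrt d/(3R)$, and apply cubic regularization \cite{NP} to $f(\bx)-b\norm{\bx}^2/2$. By \eqref{eq:growth}, this function has initial gap at most $\Delta$, and its initial sub-level set lies within radius $\sqrt2R$. In $\bigO{1+\Delta L^2/b^3}$ iterations, the method finds a point $\bx$ of that set with $\norm{\nabla f(\bx)-b\bx}\leq b^2/L$ and $\nabla^2f(\bx)\succeq(b/2)\eye$. This point is an exact strict local minimizer for the tilt $\nabla f(\bx)$, whose norm is at most $3bR=\sigma\sqrt d$. The cost is $\bigO{1+\Delta L^2R^3\sigma^{-3}d^{-3/2}}$. Its leading term is smaller by a factor $d^3$ than the high-accuracy rate for a random tilt of the same size. See \cite{DMMM} for a comparison of random and adaptive perturbations in numerical linear algebra.
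\end{remark}

\section{Conclusions}
\label{sec:conc}
For objectives with a quadratic minorant, small Gaussian tilts, and at least polylogarithmic dimension, we determined the smoothed query complexity of finding stationary points up to logarithmic terms, at every order $p\geq2$. For Lipschitz Hessians, the tilt provides a curvature scale of $\sigma/(R\sqrt d)$. A variant of Newton-MR reaches a minimizer with this much curvature without any gap assumption, and no algorithm can use the tilt to substantially better effect.

Several questions remain. We have no matching lower bound for the operation count in Theorem~\ref{thm:oper}, nor for the query complexity when $\sigma>L(R/\sqrt d)^p$. Our high-accuracy guarantees hold with a prescribed probability, and they do not bound the expected running time. Finally, Algorithm~\ref{alg:main} uses the problem parameters and conservative constants, and we have not tested it numerically. An adaptive version with a line-search would be the natural next step.

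\begin{thebibliography}{99}
\small
\bibitem{AS} I.~Anagnostides and T.~Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem{BP} C.~Beltr\'an and L.~M. Pardo. Smale's 17th problem: Average polynomial time to compute affine and projective solutions. \emph{J. Amer. Math. Soc.}, 22(2), 2009.
\bibitem{Birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
\bibitem{CDHSacc} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.}, 28(2), 2018.
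\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CW} B.~Chen and G.~W. Wornell. Quantization index modulation: A class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans. Inform. Theory}, 47(4), 2001.
\bibitem{CC} D.~Cortild and C.~Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
\bibitem{DMMM} M.~Derezi\'nski, M.~W. Mahoney, R.~A. Meyer, and C.~Musco. From smoothed analysis to backward error: The power of adaptive perturbations. arXiv:2611.18545, 2026.
\bibitem{GR} F.~Goyens and C.~W. Royer. Riemannian trust-region methods for strict saddle functions with complexity guarantees. arXiv:2402.07614, 2024.
\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
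\bibitem{LRminres} Y.~Liu and F.~Roosta. MINRES: From negative curvature detection to monotonicity properties. \emph{SIAM J. Optim.}, 32(4), 2022.
\bibitem{LR} Y.~Liu and F.~Roosta. A Newton-MR algorithm with complexity guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095, 2022.
\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108(1), 2006.
\bibitem{PS} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 12(4), 1975.
\bibitem{PMR} S.~Paternain, A.~Mokhtari, and A.~Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. \emph{SIAM J. Optim.}, 29(1), 2019.
\bibitem{ROW} C.~W. Royer, M.~O'Neill, and S.~J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.}, 180, 2020.
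\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.
\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\bibitem{Zeng} H.~Zeng, Y.~Liu, W.~Ouyang, and A.~Milzarek. A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575, 2026.
\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

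\end{document}
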